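# A CUBE-ROOT LIMIT ON THE MODEL ORDER IN THE RATE-DISTORTION FORMULA FOR GAUSSIAN TVAR PROCESSES WITH SLOWLY MOVING STABLE POLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Wu's formula for the rate-distortion function of a Gaussian time-varying autoregressive (TVAR) process is derived on the ground that the order M is much smaller than the block length N. We determine how large M may be when the poles stay inside the unit circle and move by at most 1/N per sample. For large N and 4 ≤ M ≤ N, the largest error of the formula, over all such real sources and all distortion levels, is of exact order $M^{3/2}/\sqrt N$ nats per sample. The formula therefore holds uniformly on this class if and only if $M=o(N^{1/3})$. The extremal example is one slowly moving resonance of high multiplicity. A second example shows that the exponent 1/3 persists, up to a factor log N in M, when the distortion and the innovation variance are held fixed.*

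## 1. INTRODUCTION

The rate-distortion function of a stationary Gaussian source under squared error is obtained by reverse water-filling on its spectrum [1]. Gray [2] and Hashimoto and Arimoto [3] treated autoregressive (AR) sources with constant, possibly unstable, coefficients. Wu [4] gave a formula for TVAR sources, in which the water-filling runs over both time and frequency. It rests on the eigenvalue distribution theorem of Kac, Murdock and Szegö [5]; see [6] for later developments and [7] for a continuous-time counterpart. For a fixed time-invariant AR source, an $O(1/N)$ convergence rate was proved by Tian and Kostina [8] in the first-order case. Taşçı and Kostina [9] recently extended it to general AR sources, with a constant that depends on the coefficients. TVAR approximations of slowly growing order to a locally stationary series are studied by Ding and Zhou [10].

The theorem of [4] concerns a fixed order $M$. Its derivation discards time shifts of size at most $M/N$, which suggests that $M=o(N)$ might be enough. To our knowledge, the admissible growth of $M$ has not been determined. We determine it for real sources whose poles lie inside the unit circle and move by at most $1/N$ per sample. Write $R_N(D)$ for the true rate-distortion function of $N$ samples and $R(D)$ for the formula of [4], with unit innovation variance. For large $N$ we prove the following.

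- For $4\le M\le N$, there are a source and a distortion $D$ with $R(D)=0$ and $R_N(D)\ge cM^{3/2}/\sqrt N$ (Theorem I).
- For $M\le N$, no source in the class has an error above $CM^{3/2}/\sqrt N$, at any distortion (Theorem II).
- For $M\le\sqrt N$, a single source has error at least $c(M/\log N)^{3/2}/\sqrt N-C$ at every $D\in[1/N,N]$ (Theorem III).

The cube root is caused by the time variation. With constant stable poles, the error is $O(M^2\log N/N)$.

Several ingredients come from earlier work. Systems that are stable when frozen but unstable in motion are classical, as is their construction by a rotating change of coordinates [11]; see [12] for stability bounds under slow variation. Here we need the sum of all growth rates, with its sharp dependence on $M$. The polynomial that appears is a unitary Hermite polynomial. Kabluchko [13] studies these for a positive parameter, whereas our parameter is imaginary. We pass from a complex example to a real one by Herman's subharmonicity argument [14]. The upper bound uses Gaussian wave packets in the manner of Berezin [15] and Lieb [16], together with the unit-determinant identity exploited in [2].

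Section 2 reviews the two rate-distortion functions. Section 3 constructs the examples and derives the matching bound.

## 2. PRELIMINARY REVIEW OF THE TVAR MODEL AND ITS *R*(*D*) FUNCTION

As in [4], let

$$x_t=-\sum_{m=1}^M a_m(t/N)\,x_{t-m}+z_t,\qquad t=1,\dots,N, \tag{1}$$

where $x_t=0$ for $t\le0$ and the $z_t$ are independent standard Gaussian variables. Another innovation variance only rescales $D$. With $a_0=1$, define the poles $p_j(r)$ and the inverse spectrum $g$ by

$$P(r,\zeta)=\sum_{m=0}^M a_m(r)\zeta^m=\prod_{j=1}^M\bigl(1-p_j(r)\zeta\bigr),\qquad g(r,\omega)=|P(r,e^{-i\omega})|^2 .$$

We denote by $\mathcal S_M$ the class of sources satisfying the following condition.

*Condition:*

The coefficients $a_m(r)$ are real, and the poles can be labelled so that

$$|p_j(r)|<1,\qquad |p_j(r)-p_j(r')|\le|r-r'|,\qquad r,r'\in[0,1]. \tag{2}$$

Poles may be zero, so $\mathcal S_M\subset\mathcal S_{M+1}$. The *stability margin* of a source is $\delta=1-\max_{j,r}|p_j(r)|$.

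Equation (1) reads $\mathbf z=\mathbf A\mathbf x$, where $\mathbf A$ is lower triangular with entries $A_{t,t-m}=a_m(t/N)$. We call $\mathbf A$ the matrix of $P$, also when $P$ is complex. Under (2) we have $|a_m|\le\binom Mm$, so

$$\det\mathbf A=1,\qquad \|\mathbf A\|\le2^M,\qquad 0<g\le4^M .$$

Let $\alpha_1\le\dots\le\alpha_N$ be the eigenvalues of the inverse covariance matrix $\mathbf A^T\mathbf A$. Write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\omega$. The determinant identity and Jensen's formula give

$$\sum_{l=1}^N\log\alpha_l=0,\qquad \langle\log g(r,\cdot)\rangle=0. \tag{3}$$

For a bounded random variable $V$, which represents a log-variance, reverse water-filling gives the curve

$$D_\theta=E\min(\theta,e^V),\qquad R_\theta=\tfrac12E(V-\log\theta)_+,$$

extended by zero rate for $D\ge Ee^V$. Taking $V=-\log\alpha_l$ with $l$ uniform gives $R_N(D)$. Every code for $\mathbf x$ with mean-squared error at most $D$ per sample has rate at least $R_N(D)$ [1]. Taking $V=-\log g(r,\omega)$ with $(r,\omega)$ uniform gives the function $R(D)$ of [4, Theorem II].

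We use the dual form of these curves. Put

$$\phi(v)=\tfrac12e^v\quad(v\le0),\qquad \phi(v)=\tfrac12(1+v)\quad(v\ge0).$$

Then $\phi\ge0$ and $\frac12(1+v)\le\phi(v)\le\frac12e^v$. The derivative $\phi'$ is nondecreasing and $\frac12$-Lipschitz, with values in $[0,\frac12]$. Also, $\phi(\log(\lambda/\theta))$ is the minimum of $\frac12\log(\lambda/d)+d/(2\theta)$ over $0<d\le\lambda$, attained at $d=\min(\theta,\lambda)$. Hence

$$R_N(D)=\sup_{\theta>0}\Bigl[L_N(\theta)-\frac D{2\theta}\Bigr],\qquad R(D)=\sup_{\theta>0}\Bigl[L(\theta)-\frac D{2\theta}\Bigr], \tag{4}$$

where

$$L_N(\theta)=\frac1N\sum_{l=1}^N\phi(-\log(\theta\alpha_l)),\qquad L(\theta)=\int_0^1\bigl\langle\phi(-\log(\theta g))\bigr\rangle\,dr .$$

For $D\le Ee^V$, the supremum is attained at the water level.

Logarithms are natural. The letters $c,C,N_0$ denote positive absolute constants whose values may change. The $N\times N$ lower shift matrix is $\mathbf S$. The product of the $\ell$ largest singular values of a matrix $\mathbf X$ is $\Pi_\ell(\mathbf X)$. It is the operator norm of the $\ell$-th exterior power of $\mathbf X$, so it is submultiplicative and bounds the modulus of every $\ell\times\ell$ minor.

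## 3. ERROR OF THE *R*(*D*) FORMULA FOR GROWING ORDER

### 3.1. A slowly moving resonance

Fix an integer $k$ with $2\le k\le N/2$, and set

$$\beta=\frac1{8N},\qquad b=\sqrt{k\beta}\le\frac14,\qquad \rho=e^{-b/256}.$$

Let $\mathbf A_0$ be the matrix of the complex polynomial $(1-\rho e^{ir/8}\zeta)^k$. Its entries are $\binom km(-\rho)^me^{i\beta tm}$. For the unitary matrix $\mathbf U=\operatorname{diag}(e^{i\beta t(t+k)/2})$, direct multiplication gives

$$\mathbf U^*\mathbf A_0\mathbf U=Q(\rho\mathbf S),\qquad Q(\zeta)=\sum_{m=0}^k\binom km(-\zeta)^me^{i\beta m(m-k)/2}=\prod_{j=1}^k(1-\lambda_j\zeta). \tag{5}$$

A moving $k$-fold pole is thus equivalent to the $k$ fixed poles $\rho\lambda_j$. We first estimate how far these poles spread.

**Lemma 1. Splitting of a moving pole**

$$\sum_{j=1}^k(\log|\lambda_j|)_+\ge\frac{kb}{128}.$$

*Proof.* For $\sigma\in\{\pm1\}^n$ write $[\sigma]=\frac12(\sigma_1+\dots+\sigma_n)$. Define $f_0=1$ and

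$$f_n(\xi)=\sum_{\sigma\in\{\pm1\}^n}\sigma_1\cdots\sigma_n\exp\bigl(i\xi[\sigma]+i\beta[\sigma]^2/2\bigr),\qquad \xi\in\mathbb C .$$

Grouping terms by the number of plus signs shows that $f_k(\xi)$ is a nonzero constant times $e^{-ik\xi/2}Q(e^{i\xi})$.

Differentiation inserts the factor $i[\sigma]$, which by symmetry may be replaced by $in\sigma_n/2$. Summing over $\sigma_n$ therefore gives

$$\begin{aligned}
f_n(\xi)&=e^{i\beta/8}\bigl[e^{i\xi/2}f_{n-1}(\xi+\tfrac\beta2)-e^{-i\xi/2}f_{n-1}(\xi-\tfrac\beta2)\bigr],\\
f_n'(\xi)&=\tfrac{in}2e^{i\beta/8}\bigl[e^{i\xi/2}f_{n-1}(\xi+\tfrac\beta2)+e^{-i\xi/2}f_{n-1}(\xi-\tfrac\beta2)\bigr].
\end{aligned} \tag{6}$$

Let $d(\xi)$ be the distance from $\xi$ to $2\pi\mathbb Z$. We have $|\cot(z/2)|\le2/b$ whenever $d(z)\ge2b$. Indeed, this holds on $|z|=2b$ and as $\operatorname{Im}z\to\pm\infty$, so periodicity and the maximum principle apply.

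We claim that, for $0\le n\le k$,

$$d(\xi)\ge3b+n\beta/2\quad\Longrightarrow\quad f_n(\xi)\ne0\ \text{ and }\ |f_n'(\xi)/f_n(\xi)|\le n/b. \tag{7}$$

The case $n=0$ is clear. Assume (7) for $n-1$, and let $d(\xi)\ge3b+n\beta/2$. The hypothesis applies along the segment from $\xi-\beta/2$ to $\xi+\beta/2$. Thus the number

$$z=\xi-i\int_{\xi-\beta/2}^{\xi+\beta/2}\frac{f_{n-1}'}{f_{n-1}}$$

satisfies $|z-\xi|\le\beta k/b=b$, and so $d(z)\ge2b$. By (6),

$$f_n(\xi)=e^{i\beta/8-i\xi/2}f_{n-1}(\xi-\tfrac\beta2)(e^{iz}-1)\ne0,\qquad \frac{f_n'(\xi)}{f_n(\xi)}=\frac n2\cot\frac z2 .$$

This proves (7).

Since $k\beta/2\le b$, we can now write $\lambda_j=e^{i\xi_j}$ with $|\xi_j|\le4b\le1$. The symmetry $m\mapsto k-m$ in (5) shows that the multiset $\{\lambda_j\}$ is invariant under inversion. The coefficient of $\zeta$ then gives

$$\sum_j\cos\xi_j=\sum_j\lambda_j=ke^{-i\beta(k-1)/2}.$$

Taking imaginary parts,

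$$\frac{kb^2}8\le k\sin\frac{\beta(k-1)}2=\sum_j\sin(\operatorname{Re}\xi_j)\sinh(\operatorname{Im}\xi_j)\le8b\sum_j|\operatorname{Im}\xi_j| .$$

By the inversion symmetry, $\sum_j(\log|\lambda_j|)_+=\frac12\sum_j|\operatorname{Im}\xi_j|$. ∎

A real source must also contain the conjugate poles. They rotate in the opposite direction, so the reduction (5) no longer applies. The next lemma shows that a suitable starting frequency preserves the growth.

**Lemma 2. A real source with large principal components**

There are an angle $\vartheta$ and an integer $1\le\ell\le k$ such that the matrix $\mathbf A_*$ of

$$P_*(r,\zeta)=\bigl(1-2\rho\cos(\vartheta+r/8)\,\zeta+\rho^2\zeta^2\bigr)^k \tag{8}$$

satisfies

$$\frac1N\log\Pi_\ell(\mathbf A_*^{-1})\ge\frac{kb}{512}-\frac{k^2}N. \tag{9}$$

*Proof.* By Lemma 1, $h=\sum_j(\log|\rho\lambda_j|)_+\ge kb/256$. Let $\ell\ge1$ be the number of indices with $|\rho\lambda_j|>1$. Factor $Q(\rho\mathbf S)=\mathbf T_u\mathbf T_s$, where $\mathbf T_u$ is the product of the factors $\mathbf I-\rho\lambda_j\mathbf S$ for these indices. Then $\|\mathbf T_s\|\le2^k$.

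Delete the first $\ell$ rows and the last $\ell$ columns of $\mathbf T_u$. What remains is triangular, with diagonal entries of modulus $e^h$. Since $\det\mathbf T_u=1$, Jacobi's complementary minor identity gives an $\ell\times\ell$ minor of $\mathbf T_u^{-1}$ of modulus $e^{h(N-\ell)}$. From $\mathbf T_u^{-1}=\mathbf T_sQ(\rho\mathbf S)^{-1}$ and (5), we get

$$\Pi_\ell(\mathbf A_0^{-1})\ge2^{-k\ell}e^{h(N-\ell)}\ge e^{hN/2-k^2}.$$

For $u\in\mathbb C$, let $\mathbf A_u$ be the matrix of

$$(1-\rho e^{ir/8}\zeta)^k(1-u\rho e^{-ir/8}\zeta)^k .$$

Its determinant is 1, so the $\ell$-th exterior power of $\mathbf A_u^{-1}$ is a matrix polynomial in $u$. By the maximum principle, some $u=e^{-2i\vartheta}$ on the unit circle satisfies $\Pi_\ell(\mathbf A_u^{-1})\ge\Pi_\ell(\mathbf A_0^{-1})$.

Conjugation by $\operatorname{diag}(e^{i\vartheta t})$ preserves singular values and multiplies every pole by $e^{i\vartheta}$. The poles become $\rho e^{\pm i(\vartheta+r/8)}$, which are those of (8). ∎

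The source (8) belongs to $\mathcal S_{2k}$ and has margin $1-\rho\ge b/512$. Let $D_*=\int_0^1\langle1/g\rangle\,dr$ be the signal power predicted by its spectrum. Then $R(D_*)=0$ and $1\le D_*\le(512/b)^{4k}$.

Take $\theta=ND_*$ in (4), keep the terms $l\le\ell$, and use $\phi(v)\ge\frac12(1+v)$. This gives

$$R_N(D_*)\ge\frac1N\log\Pi_\ell(\mathbf A_*^{-1})-\frac k{2N}\log(ND_*)\ge\frac{kb}{512}-Ckb^2\log\frac1b .$$

The last step uses $k/N=8b^2$ and $\log N\le k+2\log(1/b)$. The right side is at least $kb/1024$ when $b\le b_0$, for an absolute constant $b_0\le\frac14$.

Given $4\le M\le N$, choose $k=\lfloor\min(M/2,\,8b_0^2N)\rfloor$. For large $N$ we have $k\ge2$, $k\ge cM$ and $b\le b_0$. We have proved the following theorem.

**Theorem I. Lower bound on the error of the formula**

For $N\ge N_0$ and $4\le M\le N$, there is a source of the form (8) in $\mathcal S_M$, with stability margin at least $c\sqrt{M/N}$, for which

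$$R(D_*)=0,\qquad R_N(D_*)\ge c\,\frac{M^{3/2}}{\sqrt N}. \tag{10}$$

### 3.2. The matching upper bound

We compare both $\log\alpha_l$ and $\log g$ with one auxiliary random variable. Their means are known from (3), and the next lemma shows that one-sided estimates then suffice.

**Lemma 3. Comparison with a majorant**

Let $X$ and $U$ be bounded random variables. Suppose that $U$ is measurable with respect to a $\sigma$-field $\mathcal F$ and that $E[e^X\mid\mathcal F]\le e^U$. Then, for every real $a$,

$$0\le E\phi(a-X)-E\phi(a-U)\le\tfrac32(EU-EX).$$

*Proof.* Put $y=X-U$. The hypothesis gives $E[y\mid\mathcal F]\le0$ and $E(e^y-1-y)\le-Ey$. With $v=a-U$, the properties of $\phi'$ give

$$0\le\phi(v-y)-\phi(v)+\phi'(v)y\le\min(y^2/4,\,|y|/2)\le e^y-1-y .$$

Conditioning on $\mathcal F$ shows that $0\le-E[\phi'(v)y]\le-\frac12Ey$. Taking expectations in the display proves the claim. ∎

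Fix $1\le M\le N$ and a source in $\mathcal S_M$ with margin $\delta$. Extend its poles to $r\in\mathbb R$ by their values at the endpoints. Put

$$\eta=\tfrac12\bigl(\delta+\sqrt{M/N}\bigr)\le1,\qquad \varepsilon=\frac{M^2}{N\eta}+\frac M{\sqrt N}.$$

*Step 1: the initial rows.* For $0<\tau\le1$, let $\mathbf B$ be $\mathbf A$ with its first $M$ rows multiplied by $\tau$. Then $\mathbf B^T\mathbf B\le\mathbf A^T\mathbf A$ and $\det\mathbf B=\tau^M$. The ordered eigenvalues $\tilde\alpha_l$ of $\mathbf B^T\mathbf B$ therefore satisfy $\tilde\alpha_l\le\alpha_l$, and

$$\frac1N\sum_l|\log\alpha_l-\log\tilde\alpha_l|=-\frac1N\sum_l\log\tilde\alpha_l=\frac{2M}N\log\frac1\tau. \tag{11}$$

Let $\mathbf e_l$ be corresponding orthonormal eigenvectors.

*Step 2: two couplings.* Let $\nu$ be the probability distribution on $\mathbb Z$ proportional to $e^{-n^2/(2N)}$. For $s\in\mathbb Z$ and $\omega\in[-\pi,\pi]$, define the wave packet

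$$\psi_{s,\omega}(t)=\sqrt{\nu(t-s)}\,e^{i\omega t}\quad(1\le t\le N),\qquad w_s=\|\psi_{s,\omega}\|^2\le1 .$$

Then $\sum_s\langle\psi_{s,\omega}\psi_{s,\omega}^*\rangle=\mathbf I$ and $\sum_sw_s=N$. Moreover,

$$\sum_{s\notin[1,N]}w_s=\sum_{s=1}^N(1-w_s)\le\sum_n\nu(n)|n|\le C\sqrt N. \tag{12}$$

In the first coupling, $(l,s,\omega)$ has law $|\mathbf e_l^*\psi_{s,\omega}|^2\,d\omega/(2\pi N)$. The index $l$ is uniform, and

$$E[\tilde\alpha_l\mid s,\omega]=\|\mathbf B\psi_{s,\omega}\|^2/w_s .$$

In the second coupling, $(r,\omega)$ is uniform, and $\lceil Nr\rceil-s$ is independent of it with law $\nu$. In both couplings, $(s,\omega)$ has law $w_s\,d\omega/(2\pi N)$.

Fix $1\le s\le N$, and let $Z$ be a centred Gaussian variable of variance $1/(2N)$. Then $Ee^{imZ}=e^{-m^2/(4N)}$. For $t=s+n$ with $M<t\le N$, expanding the square in $\nu(n-m)$ gives the exact identity

$$(\mathbf A\psi_{s,\omega})_t=\psi_{s,\omega}(t)\,E_ZP\bigl(t/N,e^{-i\omega+W}\bigr),\qquad W=\frac n{2N}+iZ .$$

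From now on, let $n$ have the law $\nu$ conditioned on $|n|\le N$. Let $Z'$ be uniform on $[0,1]$, with $n,Z,Z'$ independent. Define

$$q_j^{(1)}=p_j\Bigl(\frac{s+n}N\Bigr)e^W,\qquad q_j^{(2)}=p_j\Bigl(\frac{s+n-Z'}N\Bigr).$$

The first $M$ rows contribute at most $4^M\tau^2$ to $\|\mathbf B\psi_{s,\omega}\|^2$. Using Jensen's inequality in $Z$ for the other rows, and enlarging the sums over $t$ to $|n|\le N$, we obtain

$$\begin{aligned}
w_sE[\tilde\alpha_l\mid s,\omega]&\le4^M\tau^2+E\prod_j|1-q_j^{(1)}e^{-i\omega}|^2,\\
w_sE[g(r,\omega)\mid s,\omega]&\le E\prod_j|1-q_j^{(2)}e^{-i\omega}|^2 .
\end{aligned} \tag{13}$$

*Step 3: a common majorant.* Put $Y=|n|/N+|Z|+1/N$. The Gaussian tails of $n/\sqrt N$ and $\sqrt NZ$ give an absolute constant $0<c_0\le1$ with

$$Ee^{c_0NY^2}\le2. \tag{14}$$

Write $p_j=p_j(s/N)$ and $\mu_j=Ep_j((s+n)/N)-p_j$. Let $q_j$ denote either family in (13), and set $\Delta_j=q_j-p_j$. Then

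$$|\Delta_j|\le2Y,\qquad |\mu_j|\le C/\sqrt N,\qquad |E\Delta_j-\mu_j|\le C/N. \tag{15}$$

For the second family, these bounds follow directly from (2) and (14). For the first, use also $EW=0$ and $|\operatorname{Re}W|\le\frac12$, which implies $|e^W-1|\le2|W|$ and $|e^W-1-W|\le|W|^2$. The last bound in (15) then follows from

$$E\Delta_j-\mu_j=p_jE(e^W-1-W)+E\bigl[(p_j(\tfrac{s+n}N)-p_j)(e^W-1)\bigr].$$

Set $\gamma^2=8M/(c_0N)$ and

$$d_j=1-p_je^{-i\omega},\qquad G_j=|d_j|^2+\gamma^2,\qquad \kappa_j=-\frac{2\bar d_je^{-i\omega}}{G_j},\qquad \Gamma=\sum_j\frac1{G_j}.$$

Note that $8\Gamma\le c_0N$ and $\sum_j|\kappa_j|\le2\sqrt{M\Gamma}\le1+M\Gamma$. The inequality $1+x\le e^x$ gives

$$|1-q_je^{-i\omega}|^2\le G_j\exp\bigl(\operatorname{Re}(\kappa_j\Delta_j)+4Y^2/G_j\bigr). \tag{16}$$

The variable $H=\sum_j\operatorname{Re}(\kappa_j(\Delta_j-E\Delta_j))$ is centred, and $|H|\le4\sqrt{M\Gamma}\,(Y+EY)$. We use the standard fact that a centred variable with $Ee^{H^2/K^2}\le2$ satisfies $Ee^{xH}\le e^{CK^2x^2}$ for all real $x$ [17, Proposition 2.5.2]. With (14), it gives

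$$Ee^{2H}\le e^{CM\Gamma/N}.$$

Jensen's inequality and (14) also give $Ee^{8\Gamma Y^2}\le2^{8\Gamma/(c_0N)}$.

Multiply (16) over $j$, and apply the Cauchy–Schwarz inequality and (15). For both families we obtain

$$\log E\prod_j|1-q_je^{-i\omega}|^2\le U_0(s,\omega):=\sum_j\bigl[\log G_j+\operatorname{Re}(\kappa_j\mu_j)\bigr]+\frac{C(1+M\Gamma)}N. \tag{17}$$

Since $G_j\ge\eta^2$ and $|\kappa_j\mu_j|\le C/(\gamma\sqrt N)\le C$, we have $e^{U_0}\ge(c_1\eta)^{2M}$ for an absolute constant $0<c_1\le1$. Choose

$$\tau=N^{-1/2}(c_1\eta/2)^M .$$

Then $4^M\tau^2\le e^{U_0}/N$, and the quantity (11) is at most $C\varepsilon$. Define

$$U(s,\omega)=\begin{cases}U_0(s,\omega)+1/N-\log w_s,&1\le s\le N,\\ M\log4,&\text{otherwise.}\end{cases}$$

By (13), (17) and the bounds $\tilde\alpha_l,g\le4^M$,

$$E[\tilde\alpha_l\mid s,\omega]\le e^U,\qquad E[g(r,\omega)\mid s,\omega]\le e^U. \tag{18}$$

*Step 4: the mean of the majorant.* For $x\ge0$,

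$$\Bigl\langle\frac1{|d_j|^2+x}\Bigr\rangle=\bigl[((1-|p_j|)^2+x)((1+|p_j|)^2+x)\bigr]^{-1/2}\le(\delta^2+x)^{-1/2}.$$

Hence $\langle\Gamma\rangle\le M/\eta$. Integrating over $0\le x\le\gamma^2$ and using $\langle\log|d_j|\rangle=0$ gives $\langle\log G_j\rangle\le2\gamma^2/\eta$.

We also have $|\langle\kappa_j\rangle|\le4$. For $|p_j|\le\frac12$, this follows from $|\kappa_j|\le2/|d_j|$. Otherwise, $\operatorname{Im}(p_j\kappa_j)$ is odd about $\omega=\arg p_j$, while

$$\operatorname{Re}(p_j\kappa_j)=\frac{|d_j|^2}{G_j}-\frac{1-|p_j|^2}{G_j}.$$

Both fractions have averages in $[0,1]$, the second being bounded by the Poisson kernel. Thus $|p_j\langle\kappa_j\rangle|\le1$.

The $\mu_j$ do not depend on $\omega$, so these estimates give $\langle U_0\rangle\le C\varepsilon$. By (12) and $-w\log w\le1-w$, the other terms of $U$ contribute at most $CM/\sqrt N$ to its mean. Therefore $EU\le C\varepsilon$.

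Now apply Lemma 3 to $X=\log\tilde\alpha_l$ and to $X=\log g$, with $a=-\log\theta$. Its hypothesis is (18), and in both cases $EX\ge-C\varepsilon$ by (3) and (11). The law of $U$ is the same in the two couplings. Using (11) once more to return from $\tilde\alpha_l$ to $\alpha_l$, we find

$$\sup_{\theta>0}|L_N(\theta)-L(\theta)|\le C\varepsilon .$$

Together with (4) and Theorem I, this proves the following theorem.

**Theorem II. Exact order of the worst-case error**

For $1\le M\le N$, every source in $\mathcal S_M$ with stability margin $\delta$ satisfies

$$\sup_{D>0}|R_N(D)-R(D)|\le C\Bigl(\frac{M^2}{N\delta+\sqrt{MN}}+\frac M{\sqrt N}\Bigr). \tag{19}$$

Consequently, for $N\ge N_0$ and $4\le M\le N$,

$$c\,\frac{M^{3/2}}{\sqrt N}\le\sup_{\mathcal S_M}\ \sup_{D>0}|R_N(D)-R(D)|\le C\,\frac{M^{3/2}}{\sqrt N}. \tag{20}$$

In particular, the worst-case error tends to zero if and only if $M=o(N^{1/3})$.

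### 3.3. Failure at a fixed distortion

The distortion $D_*$ in Theorem I is large compared with the innovation variance. To reach fixed distortions, we add constant poles that push the spectrum near the moving resonance below the water level. The formula then assigns no rate to the resonance, although its large principal components remain.

Let $N\ge N_0$ and $M\le\sqrt N$. Put $k=\lfloor M/(400\log N)\rfloor$ and $M'=\lfloor M/2\rfloor$, and suppose that $k\ge2$. Take $P_*$, $\vartheta$ and $\ell$ from Lemma 2, and choose $\chi\in\{\pm1\}$ with $\chi\cos\vartheta\ge0$. Define

$$P(r,\zeta)=P_*(r,\zeta)(1+\chi\zeta/2)^{M'},\qquad\text{so that}\qquad \mathbf A=\mathbf A_*(\mathbf I+\chi\mathbf S/2)^{M'}. \tag{21}$$

This source is in $\mathcal S_M$.

Let $J=\{\omega:\chi\cos\omega\ge-\frac15\}$. On $J$ we have $|1+\chi e^{-i\omega}/2|^2\ge1.05$. Since $1-\rho\ge1/N$ and $M'\ge M/3$,

$$g\ge4^{-M'}N^{-4k}\ge e^{-M}\ \text{ everywhere},\qquad g\ge1.05^{M'}N^{-4k}\ge N\ \text{ on }J. \tag{22}$$

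The moving poles satisfy $\chi\operatorname{Re}p_j(r)\ge-\frac18$, and the others have modulus at most $\frac12$. Therefore

$$|1-p_j(r)e^{-i\omega}|\ge\tfrac1{14}\qquad\text{for all }j,\ r\text{ and }\omega\notin J. \tag{23}$$

Fix $D\in[1/N,N]$. Let $\theta$ be the water level of $R(D)$ if $R(D)>0$, and let $\theta=D$ otherwise. By (22) and $N\le e^M$, in both cases

$$1/N\le\theta\le e^M,\qquad R(D)\le L(\theta)-\frac D{2\theta}+\frac12. \tag{24}$$

Write

$$\phi(v-\log\theta)=F(v)+\tfrac12(v-M)_+,\qquad F(v)=\phi(\min(v,M)-\log\theta).$$

The function $F$ is nondecreasing and $\frac12$-Lipschitz, with $0\le F\le2M$. By (22), only $F$ contributes to $L(\theta)$. We estimate the two parts of $L_N(\theta)$ separately.

Since $\|\mathbf I+\chi\mathbf S/2\|^{M'}\le e^{M/2}$, Eq. (21) gives $\Pi_\ell(\mathbf A^{-1})\ge e^{-kM/2}\Pi_\ell(\mathbf A_*^{-1})$. By (9) and $M^2\le N$,

$$\frac1{2N}\sum_l(-\log\alpha_l-M)_+\ge\frac{kb}{512}-\frac{k^2+kM}N\ge\frac{kb}{512}-2. \tag{25}$$

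For the other part, use the first coupling of Section 3.2 with $\tau=28^{-M}$. The quantity (11) is then at most $C$. Let $1\le s\le N$ and $\omega\notin J$, and write $g_s=g(s/N,\omega)$. By (15) and (23),

$$4^M\tau^2\le g_s,\qquad \prod_j|1-q_j^{(1)}e^{-i\omega}|^2\le g_se^{56MY}.$$

We have $Ee^{56MY}\le C$ by (14) and $M\le\sqrt N$. Also, $w_s\ge\nu([0,(N-1)/2])\ge c$. Equation (13) thus gives $E[\tilde\alpha_l/g_s\mid s,\omega]\le C$.

Since $F\ge0$ and $F(-\log\tilde\alpha_l)\ge F(-\log g_s)-\tilde\alpha_l/(2g_s)$, it follows with (11) that

$$\frac1N\sum_lF(-\log\alpha_l)\ge\frac1N\sum_{s=1}^Nw_s\bigl\langle\mathbf 1_{J^c}F(-\log g_s)\bigr\rangle-C .$$

Three replacements turn the sum on the right into $L(\theta)$.

- Replacing $w_s$ by 1 costs at most $CM/\sqrt N$, by (12).
- Replacing the sum over $s$ by the integral over $r$ costs at most $CM/N$, by (2) and (23).
- Including $J$ costs at most $\frac12$, because there $F(-\log g)\le1/(2\theta g)\le\frac12$.

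Adding (25) gives $L_N(\theta)\ge L(\theta)+kb/512-C$. With (4) and (24), this proves the following theorem when $k\ge2$. When $k<2$, its right side is nonpositive for a suitable $C$, and white noise serves as the source.

**Theorem III. Lower bound at fixed distortion**

For $N\ge N_0$ and $1\le M\le\sqrt N$, there is a source in $\mathcal S_M$, with unit innovation variance, such that

$$R_N(D)-R(D)\ge\frac c{\sqrt N}\Bigl(\frac M{\log N}\Bigr)^{3/2}-C\qquad\text{for all }D\in[1/N,N]. \tag{26}$$

Since the classes $\mathcal S_M$ are nested, the worst-case error at every fixed $D>0$ tends to infinity whenever $M/(N^{1/3}\log N)\to\infty$.

### 3.4. Comparison with constant coefficients

Finally, let $M\le N$ and suppose that the poles in (2) are constant. Then $\mathbf A$ differs in at most $M$ rows from a circulant matrix with squared singular values $g(2\pi l/N)$. Each sublevel set of $g$ consists of at most $M$ arcs. By interlacing, the distribution functions $K_N$ of $\log\alpha_l$ and $K$ of $\log g$ therefore differ by at most $2M/N$.

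Since $\|(\mathbf I-p_j\mathbf S)^{-1}\|\le N$, all $\log\alpha_l$ lie in $[-2M\log N,\,2M\log2]$. Outside this interval, $K-K_N\ge0$. By (3), $\int(K-K_N)=0$. Hence $\int|K-K_N|\le8M^2\log(2N)/N$. As $\phi$ is $\frac12$-Lipschitz, (4) gives

$$\sup_{D>0}|R_N(D)-R(D)|\le\frac{4M^2\log(2N)}N. \tag{27}$$

For example, when $M$ is about $N^{2/5}$, the error vanishes uniformly for constant stable poles. For slowly moving stable poles, its worst case grows like $N^{1/10}$.

## 4. SUMMARY AND CONCLUSIONS

For real Gaussian TVAR sources whose poles are stable and move by at most $1/N$ per sample, the worst-case error of the time-frequency water-filling formula is of order $M^{3/2}/\sqrt N$, for large $N$ and $4\le M\le N$. On this class, the formula of [4] extends uniformly in the distortion to $M=o(N^{1/3})$ and no further. The obstruction is that a moving $k$-fold pole acts like $k$ fixed poles spread over a distance of order $\sqrt{k/N}$. The instantaneous spectrum does not record this spreading.

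Two questions remain open. At a fixed distortion, our bounds place the threshold between $N^{1/3}$ and $N^{1/3}\log N$, and we have not closed this gap. With a stability margin $\delta$, Eq. (19) shows that $M=o(\sqrt{N\delta})$ is sufficient. We have shown (19) to be sharp only for margins of order $\sqrt{M/N}$.
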